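# Only the Constraints Need to Be Realizable: Local Planning in Constrained MDPs with Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained Markov decision process (CMDP) adds safety requirements to a task. The known polynomial guarantee for local planning under $q_\pi$-realizability needs features that represent the values of every policy, both for the constraints and for the task reward. We remove the requirement on the reward. If the constraints alone are $q_\pi$-realizable, constrained planning reduces in polynomial time to unconstrained planning in the same MDP, whatever the reward is and however the unconstrained problem is solved.

Given the unconstrained optimal action values, our algorithm makes $\tilde O(d^2H^6\epsilon^{-2})$ queries and returns a single stationary policy with suboptimality and violation at most $\epsilon$. Here $d$ is the feature dimension and $H$ is the effective horizon. The bound is polylogarithmic in the number of constraints and needs no Slater condition. When the reward is also realizable, no action values need to be supplied, and the bound improves the previous $\epsilon^{-3}$ rate. Only one signal can be exempted in this way: with two unrealizable signals, exponentially many queries are needed even when the optimal action values of both are known.

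## 1 Introduction

Safety requirements often arrive after a task has been solved. A controller or language model is first trained to perform well, and is then asked to respect a budget or to limit harmful behavior. The CMDP (Altman, 1999) is the standard model of the resulting problem.

For large state spaces, Tian, Yang and Szepesvári (2024) gave the first polynomial guarantee under $q_\pi$-realizability, using a simulator that can be reset to visited states. They assume that every policy has linear action values for both the reward and the constraint. This restricts the task itself. It excludes tasks that are solvable for any other reason, such as a nonlinear critic, a specialized search procedure, or linearity of the optimal value alone.

We ask whether realizable constraints can be added to *any* solvable task. Lagrangian duality does not answer this. It calls for an optimal policy for $r+\langle\lambda,c\rangle$. A solver for $r$ does not apply to that reward, and neither does a planner that needs realizability.

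The answer is nevertheless yes. Our contributions are as follows.

- **A reduction for arbitrary rewards.** With realizable constraints, any solver for the unconstrained MDP yields a solver for the CMDP at polynomial overhead (Theorem 3). Given the unconstrained optimal action values, relaxed feasibility costs $\tilde O(d^2H^6\epsilon^{-2})$ queries. Strict feasibility costs $\tilde O(d^2H^8\zeta^{-2}\epsilon^{-2})$, where $\zeta$ is the Slater constant (Theorems 1 and 2).
- **Better guarantees when the reward is realizable too.** The same bounds then hold with nothing supplied (Corollary 1). The output is one log-linear policy, and any number of constraints is allowed.
- **The limits of the reduction.** We show that $q_\pi$-realizability is exactly the condition under which adding a signal to any reward changes the optimal values by a linear function (Proposition 1). The one unrealizable signal may be the reward or a constraint (Corollary 2). Two such signals make the problem exponentially hard (Theorem 4).

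## 2 Related works

Vaswani et al. (2022) determined the minimax rates for tabular CMDPs with a generative model. Liu et al. (2025) treat linear CMDPs, where the transitions and all signals are linear.

Under $q_\pi$-realizability and local access, the unconstrained problem was studied by Yin et al. (2022) and Weisz et al. (2022). The latter obtain $\tilde O(d^2H^6\epsilon^{-2})$ queries. With one constraint, Tian et al. (2024) obtain $\tilde O(d^2H^{11}\zeta^{-3}\epsilon^{-3})$ for relaxed feasibility and $\tilde O(d^2H^{14}\zeta^{-6}\epsilon^{-3})$ for strict feasibility, and they return a mixture of policies. We take the core set and the coupling with a virtual run from this line of work. Last-iterate methods avoid mixtures (Ding et al., 2023; Lu et al., 2026; Tran et al., 2026), but their approximation conditions concern Lagrangian values, which include the reward.

Correcting an existing solution is an established idea in entropy-regularized control (Li et al., 2023; Adamczyk et al., 2023) and in safety alignment (Wachi et al., 2024). The closest learning guarantee is that of Foster et al. (2025). They learn a log-linear correction to an arbitrary reference policy using resets, in unconstrained finite-horizon problems whose soft optimal values are linear. Weisz et al. (2023) show that a finite-horizon $q_\pi$-realizable MDP becomes linear after skipping the states where the action hardly matters. This makes a result like ours plausible, but our method never has to identify those states.

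Our proofs build on four earlier ideas.

- Müller and Cayci (2024) show that the exact tabular natural policy gradient (NPG) flow follows the entropy-regularization path. Lemma 1 is a stochastic, discrete-time counterpart with function approximation and a moving objective. It starts from the usual NPG potential (Agarwal et al., 2021).
- Our dual update is an anytime online-to-batch conversion (Cutkosky, 2019).
- The shrinking scales resemble recursive regularization (Allen-Zhu, 2018).
- Proposition 1 writes a nonlinear backup as an average over actions, as Asadi and Littman (2017) do.

## 3 Problem formulation

### Constrained MDP

The state space $\mathcal S$ is countable, and the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$. The transition kernel is $P$, the initial distribution is $P_0$, and the discount factor is $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The reward $r$ and the constraint signals $c=(c_1,\dots,c_m)$ map state-action pairs to $[0,1]$.

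A policy is stationary and may be randomized. For a bounded signal $g$, its values are $q^g_\pi$ and $v^g_\pi$, and the optimal values are $q^*_g$ and $v^*_g$. Write
$$J^g(\pi)=\mathbb E_\pi\sum_{h\ge0}\gamma^hg(S_h,A_h),\qquad J(\pi)=\big(J^{c_1}(\pi),\dots,J^{c_m}(\pi)\big),$$
where $S_0\sim P_0$. Given $b\in[0,H]^m$, the problem is
$$\max_\pi J^r(\pi)\quad\text{s.t.}\quad J(\pi)\ge b,$$
and we assume that it has a solution $\pi^*$. **Relaxed feasibility** permits an error of $\epsilon$ in the reward and in each constraint. **Strict feasibility** permits it in the reward only.

The planner has local access. It can sample from $P_0$, and at any state already seen it can query an action to observe the signals and a next state. It also observes features $\phi(s,a)\in\mathbb R^d$ at those states, with $\|\phi(s,a)\|_2\le1$.

**Assumption 1 (realizable constraints).** There are $B\ge1$ and $\omega\ge0$ such that, for every $j$ and every policy $\pi$, some $w$ with $\|w\|_2\le B$ satisfies $\|q^{c_j}_\pi-\langle\phi,w\rangle\|_\infty\le\omega$.

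Assumption 1 does not involve $r$. Taking $c=0$ and $b=0$ gives an arbitrary MDP, so some means of solving the unconstrained task is necessary. We first model it as a **critic**: a function $Q:\mathcal S\times\mathcal A\to[0,H]$ that can be evaluated at visited states. Section 7 replaces the critic by a black-box solver.

Define the regret that the critic predicts, and the critic's error, by
$$G(\pi)=\mathbb E_\pi\sum_h\gamma^h\Big(\max_aQ(S_h,a)-Q(S_h,A_h)\Big),$$
$$\epsilon_Q(\pi)=J^r(\pi)+G(\pi)-\inf_{\pi'}\big[J^r(\pi')+G(\pi')\big].$$
Note that $0\le G\le H^2$. The performance difference lemma (Kakade and Langford, 2002) states that
$$J^g(\pi)-J^g(\pi')=\mathbb E_\pi\sum_h\gamma^h\big(q^g_{\pi'}(S_h,A_h)-v^g_{\pi'}(S_h)\big).\tag{1}$$
It has three immediate consequences.

- If $Q=q^*_r$, then $J^r+G$ is constant, so $\epsilon_Q=0$.
- If $\|Q-q_r^*\|_\infty\le\epsilon_0$, then $\epsilon_Q\le4H\epsilon_0$.
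- If $Q=q^r_{\pi'}$ for any policy $\pi'$, then $\epsilon_Q(\pi)\le\mathbb E_\pi\sum_h\gamma^h(\max_aQ(S_h,a)-v^r_{\pi'}(S_h))$. So $\pi'$ needs to be nearly greedy only on the states that the comparator $\pi$ visits.

### Notations

For policies $\pi$ and $\mu$, let
$$D(\pi\|\mu)=\mathbb E_\pi\sum_h\gamma^h\log\frac{\pi(A_h|S_h)}{\mu(A_h|S_h)}\ge0.$$
Every $\mu$ in the analysis has probabilities bounded away from zero, so $D$ is finite.

A *mixture* draws one of finitely many policies at time zero and then follows it. We extend $J^g$, $G$, $\epsilon_Q$ and $D(\cdot\|\mu)$ to mixtures by averaging over the components. Mixtures appear only in the analysis.

The vectors $e_1,\dots,e_m$ are the standard basis of $\mathbb R^m$. The notation $\tilde O$ hides polylogarithmic factors in $d,H,B,m,|\mathcal A|,1/\epsilon,1/\delta$ and $1/\zeta$.

## 4 Confident-Tilt, a local-access algorithm for CMDPs with arbitrary rewards

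The algorithm starts from a softmax of the critic and adds a linear correction to its logits. Section 4.2 defines the core set $\mathcal C$, its matrix $V$ and its cover, and Section 4.3 gives the parameters. Every rollout has length $n$, and its *return* is the vector $\sum_{h<n}\gamma^hc(S_h,A_h)$.

**Algorithm 1: Confident-Tilt**

Set $\epsilon_1=\epsilon/12$ and let $\mathcal C$ be empty. Let $\mathcal Z_0=\{0,e_1,\dots,e_m\}$, and let $\mathcal Z_i=\{\pm e_1,\dots,\pm e_m\}$ for $i\ge1$.

1. For each $\Lambda\in\{1,2,4,\dots,2^R\}$, run one *round*:
   - Set $\mu_0(a|s)\propto\exp(\rho_0Q(s,a)/\Lambda)$ and $t_0=b-4\epsilon_1\mathbf 1$.
   - For $i=0,\dots,I$, set $\rho_i=2^{-i}\rho_0$ and $(\mu_{i+1},t_{i+1})=\mathrm{Tilt}(\mu_i,\rho_i,\mathcal Z_i,t_i)$.
   - Set $\pi^\Lambda=\mu_{I+1}$. Estimate $J^r(\pi^\Lambda)$ and $J(\pi^\Lambda)$ from $K$ fresh rollouts.
2. Among the $\pi^\Lambda$ whose estimated constraint values are at least $b-11\epsilon_1\mathbf 1$, return one with the largest estimated reward. If there is none, report failure.

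*Restart rule.* If a rollout is about to draw an action at a state $s\notin\mathrm{Cov}(\mathcal C)$, append to $\mathcal C$ a pair $(s,a)$ with $\|\phi(s,a)\|_{V^{-1}}>1$, and begin step 1 again.

**Algorithm 2: $\mathrm{Tilt}(\mu,\rho,\mathcal Z,t)$**

Set $\pi_0=\mu$, $y_0=0$, $\beta=(1-\eta)^K$ and $w_k=\eta(1-\eta)^{K-1-k}/(1-\beta)$. For $k=0,\dots,K-1$:

1. Let $z_k$ be the mean of $z\in\mathcal Z$ under weights proportional to $\exp\big(-\eta'\sum_{i<k}w_i\langle z,X_i-t\rangle\big)$.
2. Roll out $\pi_k$ once from $P_0$, with return $X_k$. Roll it out once from each $x\in\mathcal C$, with return $X_{k,x}$.
3. Set $\hat q_k(s,a)=\phi(s,a)^\top V^{-1}\sum_{x\in\mathcal C}\phi(x)\langle z_k-y_k,X_{k,x}\rangle$.
4. Set $y_{k+1}=y_k+\eta(z_k-y_k)$ and $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp(\rho\eta\,\hat q_k(s,a))$.

Return $\pi_K$ and $t^+=\sum_kw_kX_k$.

### 4.1 A primal-dual approach

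The next proposition explains why a linear correction is the right object.

**Proposition 1.** *For any signal $g$ with values in $[0,1]$,*
$$\Big\{\frac{q^*_{f+\lambda g}-q^*_f}{\lambda}\ :\ f:\mathcal S\times\mathcal A\to[0,1],\ \lambda>0\Big\}=\big\{q^g_\pi:\ \pi\text{ a policy}\big\}.$$

So $g$ is $q_\pi$-realizable if and only if these normalized corrections are linear for every reward $f$, with the same $B$ and $\omega$.

The proposition does not say how to find the correction. Policy iteration and ordinary primal-dual NPG evaluate the reward of their intermediate policies, and those values need not be linear.

We instead keep the policy nearly optimal for the current multiplier at all times. The initial policy is already nearly optimal for the multiplier zero. Whenever the multiplier moves, we take one NPG step for the signal $\langle y_{k+1}-y_k,c\rangle$. This signal involves only the constraints.

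### 4.2 Core set and least-squares estimates

For a list $\mathcal C$ of state-action pairs, let
$$V=\alpha I_d+\sum_{x\in\mathcal C}\phi(x)\phi(x)^\top,\qquad \mathrm{Cov}(\mathcal C)=\{s:\|\phi(s,a)\|_{V^{-1}}\le1\text{ for all }a\}.$$
An *attempt* is the part of the execution between two restarts. The core set is fixed during an attempt.

For the analysis, each attempt has a **virtual run**, which differs from it in two ways. The virtual run never restarts. At states outside the cover, it replaces $\hat q_k$ by the exact action value of its current policy for the signal $\langle z_k-y_k,c\rangle$.

We drive both runs with the same randomness. By induction, until a restart occurs they have the same samples, and their policies agree on the cover. Lemmas 1–3 concern the virtual run.

### 4.3 Parameters and the accuracy of the updates

Let $\epsilon,\delta\in(0,1]$ and $\ell=\log(2|\mathcal A|)$. Let $I$ be the least positive integer with $2^I\ge2H^4\ell\,(720I/\epsilon)^2$. Set
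$$\xi=\frac{\epsilon}{720I},\qquad \rho_0=\frac{H\ell}{\xi},\qquad L=2\log\frac{8H}{\xi},\qquad R=\Big\lceil\log_2\frac{H^2}{\epsilon_1}\Big\rceil,$$
$$\alpha=\Big(\frac{\xi}{64LHB}\Big)^2,\qquad \tilde d=\lceil2d\log_2(1+1/\alpha)\rceil,\qquad p=\frac{\xi}{64LH^2\sqrt{\tilde d}},$$
$$n=\lceil H\log(1/p)\rceil,\qquad \delta'=\frac{\delta}{2(I+3)(R+1)(\tilde d+1)}.$$
Let $\iota$ be the least positive integer such that
$$e^\iota\ge\frac{4m|\mathcal A|^{n+1}K}{p\delta'},\qquad\text{where }K=\Big\lceil\frac{576\,\ell L^2H^4\iota}{\xi^2}\Big\rceil.$$
Finally, set $\eta=L/K$ and $\eta'=\sqrt{\iota/\eta}/(2H)$. Then $n$ and $\iota$ are $\tilde O(H)$, and $K=\tilde O(H^5\epsilon^{-2})$.

From now on we assume Assumption 1 with
$$\omega\le pH=\frac{\epsilon}{\tilde O(\sqrt d\,H)}.\tag{2}$$

The main technical result says that every iterate is an approximate exponential tilt of $\mu$, as measured along the trajectories of every policy.

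**Lemma 1.** *Consider a call of Tilt with $\rho\le\rho_0$ and with $\mathcal Z$ inside the unit $\ell_1$ ball. Put $\Phi_k=\sum_{i<k}\langle y_{i+1}-y_i,J(\pi_i)-t\rangle$. With probability at least $1-\delta'$, simultaneously for all $k\le K$ and all mixtures $\pi$,*
$$\left|\frac{D(\pi\|\mu)-D(\pi\|\pi_k)}{\rho}-\langle y_k,J(\pi)-t\rangle+\Phi_k\right|\le\xi.\tag{3}$$

The usual NPG analysis needs only one side of (3), for one fixed comparator. We need both sides, including for policies that depend on the samples. Using (3) at $\pi=\pi_k$ shows that $\pi_k$ maximizes $\langle y_k,J(\pi)\rangle-D(\pi\|\mu)/\rho$ up to $2\xi$. The reward enters this objective only through $\mu$, and the lemma places no representation condition on $\mu$.

The dual update turns (3) into a guarantee for a penalized problem.

**Lemma 2.** *Suppose in addition that $0\in\operatorname{conv}\mathcal Z$, $|\mathcal Z|\le2m$ and $\|t\|_\infty\le H$. Let $\nu$ be the mixture that gives weight $w_k$ to $\pi_k$, and let*
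$$F(\pi)=D(\pi\|\mu)/\rho+\max_{z\in\mathcal Z}\langle z,t-J(\pi)\rangle.$$
*With probability at least $1-2\delta'$, inequality (3) holds, $\|t^+-J(\nu)\|_\infty\le\xi$, and*
$$F(\nu)+D(\pi\|\pi_K)/\rho\le F(\pi)+4\xi\qquad\text{for every mixture }\pi.\tag{4}$$

Inequality (4) shows that $\nu$ nearly minimizes $F$. Taking $\pi=\nu$, it also shows that $D(\nu\|\pi_K)\le4\rho\xi$. The next call therefore starts close to a solution and can use half the scale. After logarithmically many calls, the mixture and the last iterate have almost the same values.

### 4.4 Differences between Confident-Tilt and Confident-NPG-CMDP

The algorithm of Tian et al. (2024) also uses softmax policies and a core set. There are three main differences.

1. **Policy update.** Their step uses the Lagrangian $r+\lambda_kc$. Ours uses only the change in the Lagrangian, in which $r$ cancels.
2. **Sampling.** They estimate values accurately in each phase and reuse the data by importance sampling. We take one rollout per core pair in each iteration and let the errors average out across iterations.
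3. **Output.** They return the mixture of their iterates. We keep tilting at smaller scales until one policy suffices.

## 5 Confident-Tilt satisfies relaxed-feasibility

Each round solves a penalized version of the CMDP. Let
$$\psi(\pi)=\max_j\,\big(b_j-4\epsilon_1-J^{c_j}(\pi)\big)_+.$$

**Lemma 3.** *Suppose that the conclusions of Lemma 2 hold for every call in round $\Lambda$. Then, for every mixture $\pi$,*
$$G(\pi^\Lambda)+\Lambda\psi(\pi^\Lambda)\le G(\pi)+\Lambda\psi(\pi)+\Lambda\epsilon_1.\tag{5}$$

The error in (5) grows with $\Lambda$. However, a large $\Lambda$ is needed only when loosening the constraints gains a proportional amount of reward. The slack $4\epsilon_1$ then pays for the error, so no Slater constant is needed.

**Theorem 1.** *Under Assumption 1 and (2), with probability at least $1-\delta$, Confident-Tilt returns a policy of the form*
$$\hat\pi(a|s)\propto\exp\big(\kappa Q(s,a)+\langle\theta,\phi(s,a)\rangle\big),\qquad 0<\kappa\le\rho_0,$$
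*such that, for every feasible policy or mixture $\pi$,*
$$J(\hat\pi)\ge b-\epsilon\mathbf 1,\qquad J^r(\hat\pi)\ge J^r(\pi)-\epsilon-\epsilon_Q(\pi).$$
*It uses $\tilde O(d^2H^6\epsilon^{-2})$ simulator queries and evaluates the critic at that many states.*

If the reward is realizable, one extra call of Tilt can replace the critic.

**Corollary 1.** *Suppose that $r$ also satisfies Assumption 1. Then Theorem 1 holds with no critic, with $\epsilon_Q=0$, and with $\hat\pi(a|s)\propto\exp\langle\theta,\phi(s,a)\rangle$.*

**Remark 1.** Corollary 1 covers the setting of Tian et al. (2024). Its query bound equals that of Weisz et al. (2022) for the unconstrained problem, up to logarithmic factors.

**Remark 2.** By (2), misspecification contributes an error of $\tilde O(\sqrt dH\omega)$. Weisz et al. (2022) prove that unconstrained planning needs $\exp(\Omega(dH^2\omega^2/\epsilon^2))$ queries, and also $\Omega(\epsilon^{-2})$ queries. Our misspecification tolerance and our power of $\epsilon$ match these bounds up to logarithmic factors. We do not claim that the powers of $d$ and $H$ in the query bound are optimal.

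## 6 Confident-Tilt satisfies strict-feasibility

To remove the violation we tighten the thresholds. Suppose that some policy satisfies $J(\pi)\ge b+\zeta\mathbf 1$ for a known $\zeta>0$.

**Theorem 2.** *Let $\Delta=\epsilon\zeta/(2H)$. Run Confident-Tilt with thresholds $b+\Delta\mathbf 1$ and accuracy $\Delta$, and assume (2) at that accuracy. With probability at least $1-\delta$,*
$$J(\hat\pi)\ge b,\qquad J^r(\hat\pi)\ge J^r(\pi^*)-\epsilon-\sup_\pi\epsilon_Q(\pi).$$
*The number of queries is $\tilde O(d^2H^8\zeta^{-2}\epsilon^{-2})$. If $r$ is realizable too, the same holds with no critic and with $\epsilon_Q=0$.*

**Remark 3.** The final check does not use Assumption 1. Whatever the quality of the features and the critic, the probability of returning an infeasible policy is at most $\delta$.

## 7 A reduction to unconstrained planning, and its limits

An *$\epsilon'$-solver* is any procedure that, started at any state $s$, controls a trajectory whose expected discounted reward is at least $v_r^*(s)-\epsilon'$. Let $N_0\ge1$ bound its queries per step, including any setup. It may rely on any structure at all, for example linearity of the optimal value alone, as in Weisz et al. (2021).

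**Theorem 3.** *Under Assumption 1 and (2), suppose that an $\epsilon/(12H)$-solver is available. Then $\tilde O(d^2|\mathcal A|H^{11}\epsilon^{-4}N_0)$ queries suffice to find, with probability at least $1-\delta$, a stationary policy with violation at most $\epsilon$ and suboptimality at most $2\epsilon$. The policy makes $\tilde O(|\mathcal A|H^5\epsilon^{-2}N_0)$ queries per decision. All computation outside the solver is polynomial.*

The constrained problem contains the unconstrained one, by taking $b=0$. So, for planners that must work from every start state, the two problems are polynomially equivalent whenever the constraints are realizable.

The exempt signal can also be a constraint. This covers a realizable task combined with a complicated safety signal for which a safety critic is available.

**Corollary 2.** *Suppose that $r,c_2,\dots,c_m$ satisfy Assumption 1 and (2). Suppose that $Q$ is a critic for $c_1$ whose error, defined with $c_1$ in place of $r$, is at most $\epsilon/2$ for every policy. Then $\tilde O(d^2H^6\epsilon^{-2})$ queries give relaxed feasibility at accuracy $3\epsilon$, with probability at least $1-\delta$.*

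A second signal cannot be exempted.

**Theorem 4.** *For every $T\ge4$ there is a family of deterministic CMDPs with two actions, one constraint, $H=2(T+1)$ and $\zeta\ge1/4$, in which $r$, $c$, $q^*_r$ and $q^*_c$ are known exactly. Any planner that achieves relaxed feasibility at accuracy $1/16$ with probability at least $1/2$ on every member needs at least $2^{T-3}-1$ queries in the worst case. This holds even with a generative model, and even if some of the queries are made during execution.*

In this family $q^*_c$ is linear in a single known feature. So Assumption 1 cannot be weakened to realizability of the optimal constraint value.

## 8 A discussion on memory cost and some implementation details

Every policy that the algorithm runs is described by a pair $(\kappa,\theta)$, and each update adds a vector to $\theta$. No trajectories or past iterates are stored. Planning needs $\tilde O(d^2+m)$ numbers and $\tilde d$ saved states. Apart from critic calls and matrix updates at restarts, each query takes $O(|\mathcal A|d^2+m)$ operations. The output consists of $d+1$ numbers together with the critic.

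The policy in Theorem 3 calls the simulator while it runs. One regression removes this need if $q^*_r$ lies in a known finite class $\mathcal G$ of $[0,H]$-valued functions.

To see this, build the randomized critic of Appendix D with accuracy $\epsilon_0=\epsilon/(8\rho_0H^2)$. Draw $O(H^2\epsilon_0^{-2}\log(2|\mathcal G|/\delta))$ states, with their critic outputs, from the normalized discounted occupancy of $\hat\pi$. Choose $g\in\mathcal G$ to minimize the average of $\max_a|g(s,a)-Q(s,a)|$. By Hoeffding's inequality and a union bound, its expected loss is at most $2\epsilon_0$ with probability at least $1-\delta$.

Changing logits by at most $x$ changes a softmax by at most $x$ in total variation. By (1), replacing $Q$ with $g$ therefore changes the reward and constraint values by at most $2H^2\rho_0\epsilon_0\le\epsilon$.

## 9 Conclusion

Realizable constraints can be added to any solvable MDP at polynomial cost, and a linear correction to the logits of the unconstrained solution suffices. The algorithm follows changes in the multipliers, so it never has to represent the reward values of its iterates.

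Two limitations remain. Assumption 1 still restricts the dynamics among the states where actions affect the constraints. We also leave open the optimal dependence on $d$ and $H$ when the reward is arbitrary.

## Appendix A The Tilt subroutine

The parameters of Section 4.3 satisfy
$$\gamma^n\le p,\qquad \eta L\iota\le\frac{\xi^2}{576\,\ell H^4},\qquad H\sqrt{\eta\iota}\le\frac{\xi}{24},\qquad \beta\le e^{-L}\le\frac12.\tag{6}$$

### A.1 The size of the core set

**Lemma 4.** *At all times, $|\mathcal C|\le\tilde d$.*

*Proof.* Each addition at least doubles $\det V$. After $xd$ additions, the AM–GM inequality gives $\det V\le(\alpha+x)^d$. Hence
$$2^x\le1+x/\alpha\le(1+x)(1+1/\alpha).$$
If $x\ge6$, then $1+x\le2^{x/2}$, so $x\le2\log_2(1+1/\alpha)$. If $x<6$, the same bound holds because $\alpha\le1/7$. ∎

### A.2 Proof of Lemma 1

Condition on everything before the call, and let $\mathbb E_k$ also condition on the iterations before $k$. Let $q_k$ be the action value of $\pi_k$ for the signal $\langle z_k-y_k,c\rangle$.

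Both $z_k$ and $y_k$ lie in the unit $\ell_1$ ball. So $|q_k|\le2H$, and by Assumption 1, $q_k$ is within $2\omega$ of $\langle\phi,w\rangle$ for some $w$ with $\|w\|_2\le2B$.

**Step 1: bias and noise.** For a covered state $s$, put $u_x(s,a)=\phi(s,a)^\top V^{-1}\phi(x)$. Then
$$\sum_{x\in\mathcal C}u_x(s,a)^2\le\|\phi(s,a)\|^2_{V^{-1}}\le1,\qquad \sum_{x\in\mathcal C}|u_x(s,a)|\le\sqrt{\tilde d}.$$
We have $\hat q_k(s,a)=\sum_xu_x(s,a)Y_x$, where $Y_x=\langle z_k-y_k,X_{k,x}\rangle$. The $Y_x$ are conditionally independent and lie in $[-2H,2H]$. The conditional mean of $Y_x$ is within $2pH$ of $q_k(x)$. Also,
$$\Big|\sum_xu_x(s,a)\langle\phi(x),w\rangle-\langle\phi(s,a),w\rangle\Big|=\alpha\,|\phi(s,a)^\top V^{-1}w|\le2\sqrt\alpha B.$$
Using (2), we get
$$|\mathbb E_k\hat q_k(s,a)-q_k(s,a)|\le2\Big(\omega+\sqrt\alpha B+\sqrt{\tilde d}\,(\omega+pH)\Big)\le\frac{\xi}{8LH}.\tag{7}$$

Let $\varepsilon_k=\hat q_k-\mathbb E_k\hat q_k$. By Hoeffding's lemma, $\varepsilon_k(s,a)$ is conditionally $2H$-subgaussian. The centered noise $\varepsilon_k(s,a)-\langle\pi_k(\cdot|s),\varepsilon_k(s,\cdot)\rangle$ is conditionally $4H$-subgaussian, because its coefficients on the $Y_x$ have Euclidean norm at most 2.

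At uncovered states the bias and the noise are zero. So these bounds hold at every state.

**Step 2: the error at one state.** Define
$$E_k(s,a)=\frac1\rho\log\frac{\pi_k(a|s)}{\mu(a|s)}-\eta\sum_{i<k}\big(q_i(s,a)-\langle\pi_i(\cdot|s),q_i(s,\cdot)\rangle\big).$$
By (1) and the definition of $D$, the expression inside the absolute value in (3) equals
$$\mathbb E_\pi\sum_h\gamma^hE_k(S_h,A_h).\tag{8}$$
The update rule, Jensen's inequality and Hoeffding's lemma give
$$\log\frac{\pi_{i+1}(a|s)}{\pi_i(a|s)}=\rho\eta\big(\hat q_i(s,a)-\langle\pi_i(\cdot|s),\hat q_i(s,\cdot)\rangle\big)-U_i(s),$$
where $0\le U_i(s)\le\frac12\rho^2\eta^2\|\hat q_i(s,\cdot)\|_\infty^2$.

Let $M_k(s,a)$ be the sum of the centered noises over $i<k$. Call a state $s$ *good* if, for all $a$ and $k$,
$$|M_k(s,a)|\le4H\sqrt{2K\iota}\qquad\text{and}\qquad|\varepsilon_k(s,a)|\le2H\sqrt{2\iota}.$$
By the subgaussian martingale tail bound, a fixed state is bad with probability at most $4|\mathcal A|Ke^{-\iota}$.

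At a good state, $\|\hat q_i(s,\cdot)\|_\infty\le6H\sqrt\iota$ for all $i$. Using $\eta K=L$, (6) and (7), we obtain
$$|E_k(s,a)|\le\frac{\xi}{4H}+6H\sqrt{\eta L\iota}+18\rho_0\eta LH^2\iota\le\frac{3\xi}{4H}.\tag{9}$$
At every state, good or bad, $|\hat q_i|\le2H\sqrt{\tilde d}$ and $|\log(\pi_{i+1}/\pi_i)|\le2\rho\eta\|\hat q_i\|_\infty$. Hence
$$|E_k(s,a)|\le8LH\sqrt{\tilde d}.\tag{10}$$

**Step 3: no policy visits bad states often.** Let $\mathrm{unif}$ denote the uniform policy. Every policy $\pi$ satisfies
$$\mathbb P_\pi(S_h=s)\le|\mathcal A|^h\,\mathbb P_{\mathrm{unif}}(S_h=s).$$
So, for all $\pi$ at once,
$$\sum_{h<n}\mathbb P_\pi(S_h\text{ is bad})\le Z:=\sum_{h<n}|\mathcal A|^h\sum_s\mathbb P_{\mathrm{unif}}(S_h=s)\,\mathbf 1\{s\text{ is bad}\}.$$
The uniform policy does not depend on the samples. Therefore $\mathbb EZ\le4|\mathcal A|^{n+1}Ke^{-\iota}\le p\delta'$. By Markov's inequality, $Z\le p$ with probability at least $1-\delta'$.

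On this event, apply (9) at good states, and apply (10) at bad states and at times $h\ge n$. The absolute value of (8) is then at most
$$\frac{3\xi}{4}+8LH\sqrt{\tilde d}\,(p+pH)\le\xi.$$
This proves (3) for all policies. Averaging over components proves it for mixtures. ∎

### A.3 Proof of Lemma 2

**Dual regret.** The weights $w_k$ sum to one, and $\sum_kw_k^2\le\max_kw_k\le2\eta$. Step 1 of Tilt is the exponential weights algorithm with losses $w_k\langle z,X_k-t\rangle\in[-2Hw_k,2Hw_k]$. Its standard analysis through Hoeffding's lemma (Cesa-Bianchi and Lugosi, 2006) bounds the regret by
$$\frac{\log|\mathcal Z|}{\eta'}+\frac{\eta'}8\sum_k(4Hw_k)^2\le4H\sqrt{\eta\iota}\le\frac\xi6.$$

Given the past, each coordinate of $X_k$ lies in an interval of length $H$, and so does $\langle z_k,X_k\rangle$. Apply the Azuma–Hoeffding inequality to the $m+1$ corresponding weighted sums. Except with probability $2(m+1)e^{-\iota}\le\delta'$, each is within $H\sqrt{\eta\iota}\le\xi/24$ of the weighted sum of its conditional means. Truncating the rollouts adds at most $pH\le\xi/64$.

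Hence $\|t^+-J(\nu)\|_\infty\le\xi/12$, and
$$\sum_kw_k\langle z_k,J(\pi_k)-t\rangle\le\min_{z\in\mathcal Z}\langle z,J(\nu)-t\rangle+\xi.\tag{11}$$

**The potential.** Work also on the event of Lemma 1. Let $\mathcal L(\pi,y)=\langle y,J(\pi)-t\rangle-D(\pi\|\mu)/\rho$. Then (3) reads
$$\big|\mathcal L(\pi,y_k)+D(\pi\|\pi_k)/\rho-\Phi_k\big|\le\xi.\tag{12}$$
At $\pi=\pi_k$, this gives $\mathcal L(\pi_k,y_k)\ge\Phi_k-\xi$. Therefore
$$\Phi_{k+1}=\Phi_k+\eta\big(\mathcal L(\pi_k,z_k)-\mathcal L(\pi_k,y_k)\big)\le(1-\eta)\Phi_k+\eta\big(\mathcal L(\pi_k,z_k)+\xi\big).$$
Unrolling from $\Phi_0=0$ and using (11),
$$\frac{\Phi_K}{1-\beta}\le\sum_kw_k\mathcal L(\pi_k,z_k)+\xi\le-F(\nu)+2\xi.$$
By its definition, $|\Phi_K|\le4LH$. So $\frac{\beta}{1-\beta}|\Phi_K|\le8LHe^{-L}\le8He^{-L/2}=\xi$, and thus $\Phi_K\le-F(\nu)+3\xi$.

Finally, $y_K\in\operatorname{conv}\mathcal Z$, so $\mathcal L(\pi,y_K)\ge-F(\pi)$ for every mixture $\pi$. Now (12) at $k=K$ gives
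$$-F(\pi)+D(\pi\|\pi_K)/\rho\le\Phi_K+\xi\le-F(\nu)+4\xi,$$
which is (4). ∎

## Appendix B Relaxed-feasibility

### B.1 Proof of Lemma 3

Let $\nu_i$ and $F_i$ be the mixture and the objective of call $i$. Write $\sigma=\pi^\Lambda=\mu_{I+1}$.

**Step 1: the constraint values barely move.** Taking $\pi=\nu_i$ in (4) gives
$$D(\nu_i\|\mu_{i+1})\le4\rho_i\xi.\tag{13}$$
For $i\ge1$, the penalty in $F_i$ is $\|J(\cdot)-t_i\|_\infty$. By (13) and $\|t_i-J(\nu_{i-1})\|_\infty\le\xi$, we have $F_i(\nu_{i-1})\le9\xi$. By (4), $F_i(\nu_i)\le13\xi$. Therefore
$$\|J(\nu_i)-J(\nu_{i-1})\|_\infty\le14\xi.$$
Next, (1), Pinsker's inequality and Jensen's inequality give
$$\|J(\nu_I)-J(\sigma)\|_\infty\le H\sqrt{H\,D(\nu_I\|\sigma)/2}\le\sqrt{2H^3\rho_I\xi}\le\xi,$$
where the last step uses the choice of $I$. Altogether,
$$\|J(\sigma)-J(\nu_0)\|_\infty\le(14I+1)\xi.\tag{14}$$

**Step 2: the divergence from $\mu_0$ barely grows.** In call $i$, apply (3) at $k=K$ to $\sigma$ and to $\nu_0$, and subtract. Since $\|y_K\|_1\le1$, (14) gives
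$$\big[D(\sigma\|\mu_i)-D(\sigma\|\mu_{i+1})\big]-\big[D(\nu_0\|\mu_i)-D(\nu_0\|\mu_{i+1})\big]\le\rho_i(14I+3)\xi.$$
Sum over $i$, and use $D(\sigma\|\sigma)=0$, $D(\nu_0\|\sigma)\ge0$ and $\sum_i\rho_i\le2\rho_0$. This gives
$$D(\sigma\|\mu_0)\le D(\nu_0\|\mu_0)+2\rho_0(14I+3)\xi.$$
The penalty in $F_0$ is $\psi$, which is 1-Lipschitz in $J$ for the sup norm. By (14) and (4), for every mixture $\pi$,
$$F_0(\sigma)\le F_0(\nu_0)+(42I+7)\xi\le F_0(\pi)+(42I+11)\xi.\tag{15}$$

**Step 3: divergence from $\mu_0$ measures predicted regret.** With $\kappa=\rho_0/\Lambda$,
$$-\log\mu_0(a|s)-\kappa\Big(\max_{a'}Q(s,a')-Q(s,a)\Big)\in[0,\log|\mathcal A|].$$
The entropy of $\pi(\cdot|s)$ lies in the same interval. So $|D(\pi\|\mu_0)-\kappa G(\pi)|\le H\ell=\rho_0\xi$.

We use only the following weaker consequence: for some constant $C$ and all $\pi$,
$$\big|D(\pi\|\mu_0)/\rho_0-G(\pi)/\Lambda-C\big|\le3\xi.\tag{16}$$
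Substitute (16) into both sides of (15). The total error is $(42I+17)\xi\le60I\xi=\epsilon_1$. Multiplying by $\Lambda$ gives (5). ∎

### B.2 Proof of Theorem 1

**Probability and cost.** By Lemma 4 there are at most $\tilde d+1$ attempts. Each has $R+1$ rounds. Each round has $I+1$ calls of Tilt and one final batch of rollouts.

By Hoeffding's inequality, $K$ independent rollouts of a fixed policy estimate its reward and constraint values to within $H\sqrt{\iota/(2K)}+pH\le\epsilon_1$, except with probability $\delta'$. We apply this twice to each final batch. The first application is to the batch of the virtual run. The second is to rollouts of the actual candidate, continued without the restart rule. In an attempt that does not restart, both coincide with the observed batch.

A union bound now shows that, with probability at least $1-\delta$, the last attempt has two properties.

- Inequality (5) holds for all of its virtual candidates.
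- Each final estimate is within $\epsilon_1$ of the corresponding value of both the virtual and the actual candidate.

The number of queries is $O(\tilde d^{\,2}RIKn)=\tilde O(d^2H^6\epsilon^{-2})$.

**One virtual candidate is good.** Fix a feasible mixture $\pi$, so that $\psi(\pi)=0$. At $\Lambda=2^R$, inequality (5) and $0\le G\le H^2$ give $\psi(\pi^\Lambda)\le2\epsilon_1$. Let $\Lambda$ be the smallest scale with $\psi(\pi^\Lambda)\le6\epsilon_1$. We claim that
$$G(\pi^\Lambda)\le G(\pi)+\epsilon_1.\tag{17}$$

If $\Lambda=1$, this follows from (5). Otherwise let $\pi'=\pi^{\Lambda/2}$ and $x=\psi(\pi')>6\epsilon_1$. By (5) at scale $\Lambda/2$,
$$G(\pi')\le G(\pi)-\tfrac\Lambda2(x-\epsilon_1).$$
Let $\pi''$ be the mixture that gives weight $4\epsilon_1/(x+4\epsilon_1)$ to $\pi'$ and the rest to $\pi$. Since $J(\pi')\ge b-(x+4\epsilon_1)\mathbf 1$, we have $\psi(\pi'')=0$. Also,
$$G(\pi'')\le G(\pi)-2\Lambda\epsilon_1\,\frac{x-\epsilon_1}{x+4\epsilon_1}\le G(\pi)-\Lambda\epsilon_1.$$
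Applying (5) at scale $\Lambda$ with comparator $\pi''$ gives $G(\pi^\Lambda)\le G(\pi)$. This proves (17).

**Selection.** The virtual candidate $\pi^\Lambda$ satisfies $J(\pi^\Lambda)\ge b-10\epsilon_1\mathbf 1$, so its round passes the test in step 2. By (17) and the definition of $\epsilon_Q$,
$$J^r(\pi^\Lambda)\ge J^r(\pi)-\epsilon_Q(\pi)-\epsilon_1.$$
The returned policy passes the same test, and its estimated reward is at least as large. Hence $J(\hat\pi)\ge b-12\epsilon_1\mathbf 1$ and $J^r(\hat\pi)\ge J^r(\pi)-\epsilon_Q(\pi)-3\epsilon_1$. ∎

### B.3 Proof of Corollary 1

In round $\Lambda$, let $\mu_0$ be the policy returned by $\mathrm{Tilt}(\mathrm{unif},\rho_0/\Lambda,\{1\},0)$, run with the single signal $r$ in place of $c$. In this call $y_K=1-\beta$. Lemma 1 gives, for all $\pi$,
$$\Big|\frac{D(\pi\|\mu_0)-D(\pi\|\mathrm{unif})}{\rho_0}+\frac{(1-\beta)J^r(\pi)-\Phi_K}{\Lambda}\Big|\le\xi.$$
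Now $0\le D(\pi\|\mathrm{unif})\le\rho_0\xi$ and $\beta H\le\xi$. So (16) holds with $G$ redefined as $H-J^r$, for which $\epsilon_Q=0$.

Sections B.1 and B.2 use the critic only through (16) and $0\le G\le H^2$. The choice of $\delta'$ leaves room for the extra call. ∎

## Appendix C Strict-feasibility

*Proof of Theorem 2.* Mix the Slater policy, with weight $\epsilon/(2H)$, with $\pi^*$. This mixture satisfies $J\ge b+\Delta\mathbf 1$, and its reward is at least $J^r(\pi^*)-\epsilon/2$. Apply Theorem 1, or Corollary 1, at accuracy $\Delta$ with this comparator. Since $\zeta\le H$, we have $\Delta\le\epsilon/2$, and the claims follow. ∎

## Appendix D The reduction and its limits

### D.1 Proof of Proposition 1

Given $f$ and $\lambda$, put $u=(q^*_{f+\lambda g}-q^*_f)/\lambda$ and $\bar u=(v^*_{f+\lambda g}-v^*_f)/\lambda$. Subtracting the two Bellman equations gives $u=g+\gamma P\bar u$.

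A difference of two maxima lies between the smallest and largest coordinatewise differences. So $\min_au(s,a)\le\bar u(s)\le\max_au(s,a)$. We can therefore choose $\pi$ with $\langle\pi(\cdot|s),u(s,\cdot)\rangle=\bar u(s)$ at every state. Then $u$ is a bounded solution of the Bellman equation of $\pi$, so $u=q^g_\pi$.

Conversely, given $\pi$, take $\lambda=1/H$ and $f=1-\lambda(q^g_\pi-v^g_\pi)_+$. Then $f\in[0,1]$ and $\max_af(s,a)=1$ at every state, so $q^*_f=f+\gamma H$. Consider
$$u':=q^*_f+\lambda q^g_\pi=H+\lambda\min(q^g_\pi,v^g_\pi).$$
It satisfies $\max_au'=H+\lambda v^g_\pi$, and therefore $u'=f+\lambda g+\gamma P\max_au'$. Hence $u'=q^*_{f+\lambda g}$. ∎

### D.2 Proof of Theorem 3

**A randomized critic.** Let $\epsilon_0=\epsilon/(4H)$. At a state $s$ and for each action $a$, average the discounted rewards of $\lceil5H^2\ell/\epsilon_0^2\rceil$ independent trajectories. Each trajectory takes $a$, then follows an $(\epsilon_0/3)$-solver, and stops after $\lceil H\log(3H/\epsilon_0)\rceil$ steps. Call the resulting vector $\chi\in[0,H]^{\mathcal A}$.

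The solver's error, the truncation and the expected maximal sampling error each contribute at most $\epsilon_0/3$. So
$$\mathbb E\,\|\chi-q^*_r(s,\cdot)\|_\infty\le\epsilon_0.\tag{18}$$
One call costs $\tilde O(|\mathcal A|H^5\epsilon^{-2}N_0)$ queries.

**An augmented CMDP.** Use the states $(s,\chi)$, where $\chi$ is drawn afresh each time $s$ is entered. This state space is countable, because $\chi$ is determined by finitely many finite trajectories. The signals and features ignore $\chi$. The critic is the deterministic function $Q((s,\chi),a)=\chi_a$.

A policy on the augmented states has the same action values as its average over $\chi$, which is a stationary policy of the original CMDP. So Assumption 1 is preserved, and $\pi^*$ remains feasible.

By (18), $G(\pi)$ differs from its value under the exact critic by at most $2H\epsilon_0$, for every augmented policy $\pi$. Thus $\epsilon_Q\le4H\epsilon_0=\epsilon$. Apply Theorem 1, and multiply its query count by the cost of one critic call. ∎

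### D.3 Proof of Corollary 2

For a level $v\in[0,H]$, run Confident-Tilt with objective $c_1$ and with the constraints $J^r\ge v$ and $J^{c_j}\ge b_j$ for $j\ge2$. Call $v$ *successful* if the run returns a policy whose estimated $J^{c_1}$ is at least $b_1-2\epsilon$.

By Theorem 1 with comparator $\pi^*$, every tested level $v\le J^r(\pi^*)$ is successful. Bisection from the level $0$ therefore finds a successful $v\ge J^r(\pi^*)-\epsilon$ in $O(\log(2H/\epsilon))$ runs.

The final estimates of a run are accurate whether or not its constraints are feasible. So the policy found at this level has $J^r\ge v-\epsilon$, $J^{c_1}\ge b_1-3\epsilon$, and $J^{c_j}\ge b_j-\epsilon$ for $j\ge2$. Dividing $\delta$ among the runs completes the proof. ∎

### D.4 Proof of Theorem 4

Take a binary tree of depth $T$ in which the action selects the child, and start at the root. One hidden leaf leads to a state $s^+$, and every other leaf leads to a state $s^-$. The signals $(r,c)$ at these two states are:

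| | action 1 | action 2 |
|---|---|---|
| $s^+$ | $(1,1)$ | $(0,0)$ |
| $s^-$ | $(1,0)$ | $(0,1)$ |

Both states lead to an absorbing state, and all other signals are zero. Put $g=\gamma^{T+1}\ge1/2$ and $b=g/2$.

Each signal on its own has optimal value 1 at both $s^+$ and $s^-$. So $q^*_r$ and $q^*_c$ do not depend on the hidden leaf. Going to $s^+$ and taking action 1 gives $J^r=J^c=g$. Hence the constrained optimum is $g$, and $\zeta=g/2\ge1/4$.

Any policy that reaches $s^+$ with probability $x$ has $J^r+J^c\le g(1+x)$. Relaxed feasibility at accuracy $1/16$ requires $J^r+J^c\ge3g/2-1/8$, and so $x\ge1/4$. The planner and its policy together must therefore visit the hidden leaf with probability at least $1/8$.

Draw the hidden leaf uniformly at random. Until that leaf is queried or visited, all observations are the same as in the tree with no hidden leaf. Each query tests at most one leaf, and the executed trajectory tests one more. With $N$ queries, the hidden leaf is found with probability at most $(N+1)2^{-T}$. Hence $N\ge2^{T-3}-1$. ∎
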